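# How Far from Monotone Can a Fenced Invariant Be? A Sharp Threshold for Black-Box Inference in DNF

Claude

*Autonomous unpublished manuscript*

## Abstract

The *fence condition* of Feldman, Sagiv, Shoham and Wilcox gives polynomial-time invariant inference with a SAT oracle when the fenced invariant is a short DNF in which $r=O(1)$ terms have negative literals. We determine how large $r$ can be for black-box algorithms that must return their invariant in DNF. Over $n$ variables, polynomial cost is possible if and only if $r=O(\log n/\log\log n)$.

Above this threshold, and up to $r=n^{1/40}$, we construct 1-fenced systems on which every such algorithm needs $2^{\Omega(\sqrt{r\log r\log n})}$ queries or output terms. This holds with arbitrary query formulas, unrolling depth and computation. We match the threshold with a randomized algorithm. Given $r$, the fence depth and a bound $m$ on the number of terms, it returns a DNF invariant in expected time $r^{O(r)}\,\mathrm{poly}(n,m)$ with a SAT oracle.

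## 1 Introduction

This paper concerns the limits of efficient invariant inference for propositional transition systems. In general, an algorithm that sees the transition relation only through SAT queries needs exponentially many of them, even when a short invariant exists [Feldman et al. 2020].

Feldman et al. [2021] found a condition that avoids this barrier. An invariant is *backwards $k$-fenced* if every state at Hamming distance one from it reaches a bad state within $k$ steps. If a fenced invariant is a short monotone DNF, then model-based interpolation, which builds its candidate by disjoining terms, converges in polynomial time with a SAT oracle. A second algorithm, based on the monotone theory of Bshouty [1995], handles *$r$-almost-monotone* invariants, in which at most $r$ terms have negative literals. It returns a conjunction of DNFs and is polynomial for constant $r$.

We ask how large $r$ can be if the result is to be a DNF, the form that model-based interpolation builds. A natural guess is $r=O(\log n)$. Each iteration of model-based interpolation adds a prime implicant of the fenced invariant, and a DNF with $r$ terms has fewer than $2^r$ prime implicants [see Sloan et al. 2008]. So monotone terms alone are easy, and $O(\log n)$ arbitrary terms alone are easy.

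We show that their combination is hard. With $r=\lceil\log n\rceil$, every black-box algorithm that returns a DNF needs $n^{\Omega(\sqrt{\log\log n})}$ queries or terms. Hardness begins exactly when $r$ outgrows $\log n/\log\log n$, and a new algorithm is polynomial up to that point.

The lower bound restricts the form of the output and places no restriction on the queries. It does not apply to algorithms that return other kinds of formulas or inspect the text of the transition relation.

Our contributions are these:

- We prove a lower bound of $2^{\Omega(\sqrt{r\log r\log n})}$ for black-box algorithms with DNF output, when $r\le n^{1/40}$ and $r\log r$ exceeds a constant multiple of $\log n$ (§4). For algorithms that check only DNF candidates and single terms, it holds even under a two-sided fence.
- We give a randomized algorithm that returns a DNF invariant in expected time $r^{O(r)}\mathrm{poly}(n,m)$ with a SAT oracle, under the backwards fence alone (§5).
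- We deduce the threshold, the optimality of the factor $r^{\Theta(r)}$ in this model, and dual results for CNF output (§6).

## 2 Overview

### 2.1 Hiding a Short Invariant

Consider a system whose state is a flag `ok` and a table with at most $r/2$ cells. Each cell holds one of $n^{\Omega(1)}$ values, with one Boolean variable per value. A table is *flat* if every column is constant.

```
init  ok = true, the table is a fixed flat table
repeat:
    | if ok and the table is flat:     load any flat table
    | if ok and the table violates F:  ok := false
    | skip
    assert ok
```

Every invariant contains all flat tables. We choose $F$ to accept everything except some *mixed* tables, in which many columns have pairwise distinct entries.

A term cannot force the cells of a column to agree without nearly fixing their value. Hence no short DNF accepts all flat tables and rejects all mixed ones. A random hash function, however, gives $r/2$ terms that accept every flat table and reject each mixed table with overwhelming probability. We put these terms in $F$. To find a short DNF invariant, an algorithm must then locate the rare mixed tables that $F$ accepts. These differ from the others only by the *absence* of a transition, which SAT queries are poor at finding.

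The tables that are neither flat nor mixed are described by monotone terms, and each cell contributes just one more non-monotone term. This is how the monotone part of the invariant makes a few exceptional terms hard.

### 2.2 Inference by a Committee

***Can an algorithm get past constant $r$?*** A monotone basis fixed in advance cannot. The clause that excludes a single state with $r$ true variables is $r$-almost-monotone, and any basis for it must contain that state. A basis for the whole class therefore has at least $\binom nr$ elements.

Our algorithm samples a *committee* of almost-monotone formulas consistent with the states labeled so far. From the committee it prepares a list of terms, and it uses these to cover counterexamples to induction. When the list fails, the algorithm finds a state on which a noticeable part of the committee is wrong, and samples again.

The members' own terms do not suffice, because each may err on states that tell us little about the other members. We therefore combine $2r$ exceptional terms, keeping a negative literal when at least two of them contain it. If the combined term leaves the invariant, it does so at a state with at most $r$ additional true variables. At least $r$ of the $2r$ terms accept that state, so it is informative. The main work is to show that $r^{O(r)}\mathrm{poly}(n,m)$ terms prepared in advance are enough.

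## 3 Preliminaries

***States and terms.*** Let $\Sigma$ be a set of $n$ variables. We identify a state with its set of true variables, and a formula with its set of states. We write $x+v$ and $x-v$ for adding and removing a variable, and $[P,x]=\{y: P\subseteq y\subseteq x\}$. The term $(Q,N)$ contains the states $x$ with $Q\subseteq x$ and $x\cap N=\emptyset$. It is *monotone* if $N=\emptyset$, and then we also denote it by $Q$. A DNF is *$r$-almost-monotone* if at most $r$ of its terms are not monotone. Logarithms are binary.

***Systems and fences.*** An inductive invariant of a transition system $(\mathit{Init},\delta,\mathit{Bad})$ is a set that contains $\mathit{Init}$, is closed under $\delta$, and avoids $\mathit{Bad}$. Following Feldman et al. [2021], an inductive invariant $I$ is:

- *backwards $k$-fenced* if every state outside $I$ with a Hamming neighbor in $I$ reaches $\mathit{Bad}$ within $k$ steps;
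- *forwards $k$-fenced* if every state in $I$ with a neighbor outside $I$ is reachable from $\mathit{Init}$ within $k$ steps.

A backwards $k$-BMC check asks whether a given set reaches $\mathit{Bad}$ within $k$ steps. A forwards check asks whether it is reached from $\mathit{Init}$ within $k$ steps.

***Black-box algorithms.*** A black-box algorithm is given $\mathit{Init}$ and $\mathit{Bad}$, and accesses $\delta$ through queries. A query is any formula over any number $t+1$ of copies of $\Sigma$. The oracle returns an execution $\sigma_0,\dots,\sigma_t$ of $\delta$, starting anywhere, that satisfies the formula, or reports that none exists. The algorithm must work whichever execution is returned. It may be randomized and computationally unbounded. This model includes inductiveness checks, BMC, and the Hoare queries of Feldman et al. [2020].

**Definition 3.1 (DNF inference).** The algorithm is given $k,r,m$, and is promised that the system has a backwards $k$-fenced, $r$-almost-monotone invariant with at most $m$ terms. It must return some inductive invariant in DNF. Its *cost* is the number of queries plus the number of terms returned.

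When we bound running time, each SAT call counts as one step. We use two observations of Feldman et al. [2021].

**Lemma 3.2.** *Let $I$ be a backwards $k$-fenced invariant.*

*(a) If a term $d$ contains a state of $I$, then $d\subseteq I$ if and only if no state of $d$ reaches $\mathit{Bad}$ within $k$ steps.*

*(b) If $\varphi\subseteq I$ is not an inductive invariant, an inductiveness check yields a state of $I\setminus\varphi$.*

*Proof.* (a) No state of $I$ reaches $\mathit{Bad}$. Conversely, $d$ is connected in the Hamming graph, so if $d\not\subseteq I$ it contains a state outside $I$ with a neighbor in $I$.

(b) Since $\varphi$ avoids $\mathit{Bad}$, the check returns an initial state outside $\varphi$ or a transition leaving $\varphi$. The initial state, or the post-state of the transition, lies in $I$. ∎

## 4 Hardness of Almost-Monotone Invariants

In this section we construct the hard systems. Throughout, $n$ is sufficiently large and

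$$c_0\log n\le r\log r,\qquad r\le n^{1/40},\tag{1}$$

where $c_0$ is a sufficiently large absolute constant. Let $j$ be the largest multiple of 6 that is at most $\sqrt{r\log r/\log n}$, and put

$$\ell=\lfloor r/(2j)\rfloor,\qquad q=\lfloor n^{1/15}\rfloor .$$

Then $j\le\sqrt r$ and $\sqrt r/4\le r/(4j)\le\ell\le\sqrt q$. The choice of $c_0$ makes $j$ large enough for the following result on low-density parity-check codes.

**Fact 4.1** [Gallager 1963]. *There is a constant $\kappa>0$ such that, for every sufficiently large $j$ divisible by 6, there are $j/2$ homogeneous linear equations over $\mathbb F_2$ in $j$ unknowns, each involving six unknowns, whose nonzero solutions all have weight at least $\kappa j$.*

### 4.1 Flat and Mixed Tables

The vocabulary has a variable $\mathit{ok}$, and a variable $p_{a,b,v}$ for each row $a\in[\ell]$, column $b\in[j]$ and value $v\in[q]$. Unused variables bring the total to $n$. A state is an *ok-state* if $\mathit{ok}$ is true. It *holds a table* if each cell $(a,b)$ has exactly one true variable.

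A table is *legal* if each column is constant or injective (has $\ell$ distinct values), and the indicator vector of the injective columns solves the equations of Fact 4.1. A legal table is *flat* if all its columns are constant, and *mixed* otherwise. A mixed table thus has at least $\kappa j$ injective columns. We also call a state flat or mixed if it holds such a table.

**Lemma 4.2.** *The states that do not hold a legal table are described by a DNF $G$ with at most $n/2$ terms, at most $r/2$ of which are not monotone.*

*Proof.* For each of the $\ell j\le r/2$ cells, take the term saying that all its variables are false. Add a monotone term for each of the following patterns:

- two values in one cell;
- three cells of one column that hold exactly two distinct values;
- for one of the equations, values of the top two cells in its six columns such that these two cells differ in an odd number of the columns.

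A table avoids the second pattern exactly when every column is constant or injective. In that case a column is injective exactly when its top two cells differ, so the third pattern expresses the violation of an equation. The number of terms is at most $r+rq^2+r^3q^2+rq^{12}\le n/2$. ∎

**Lemma 4.3.** *A DNF that contains every flat ok-state and no mixed ok-state has at least $\Delta=q^{j/4}$ terms.*

*Proof.* Say that a term *covers* a table if it contains an ok-state holding that table. Let $d$ be a term of the DNF that contains a flat ok-state $\sigma$. Let $S_b$ be the set of values taken by column $b$ in the flat tables that $d$ covers. Since $d$ constrains each variable separately, we may replace the contents of any cells of $\sigma$, using values from $S_b$ in column $b$, and remain in $d$.

Suppose that more than $j/2$ columns have $|S_b|\ge\ell$. Then the $j/2$ equations have a nonzero solution supported on these columns. Filling the columns of its support with distinct values gives a mixed ok-state in $d$, a contradiction.

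So at least $j/2$ columns have $|S_b|<\ell$, and $d$ covers at most a fraction $(\ell/q)^{j/2}\le q^{-j/4}$ of the $q^j$ flat tables. ∎

### 4.2 Covering the Flat Tables by Hashing

**Lemma 4.4.** *There is a random $r$-almost-monotone DNF $F_h$ with at most $n$ terms that always accepts every state that is not mixed, and accepts each mixed state with probability at most $\xi=r^{1-\kappa\ell/5}$. It mentions only the table variables.*

*Proof.* Let $s=\lceil r^{1-1/(4j)}\rceil$. Since $j\le\sqrt r$ and $r$ is large,

$$r^{-1/4}\le (s/r)^j\le r^{-1/4}(1+r^{-3/4})^j\le r^{-1/5}.$$

There are $\lfloor r/2\rfloor$ boxes $C_{\tau,1}\times\dots\times C_{\tau,j}$ that cover $[r]^j$, where each side is an $s$-subset of $[r]$. Indeed, if the sides are chosen independently at random, the expected number of uncovered points is at most $r^j\exp(-\lfloor r/2\rfloor r^{-1/4})<1$. Fix such boxes.

For a uniformly random function $h:[j]\times[q]\to[r]$, define

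$$e_\tau=\bigwedge\{\neg p_{a,b,v}: h(b,v)\notin C_{\tau,b}\},\qquad F_h=G\vee\bigvee_\tau e_\tau .$$

The bounds on the numbers of terms follow from Lemma 4.2. A flat table with column values $v_1,\dots,v_j$ satisfies $e_\tau$ for a box containing $(h(1,v_1),\dots,h(j,v_j))$. A mixed table falsifies $G$ and involves at least $\kappa j\ell$ distinct pairs $(b,v)$. It therefore satisfies each $e_\tau$ with probability at most $(s/r)^{\kappa j\ell}\le r^{-\kappa\ell/5}$. ∎

### 4.3 The Lower Bound

Let $\mathit{Init}$ be a single flat ok-state, and let $\mathit{Bad}=\neg\mathit{ok}$. The relation $\delta_h$ allows three kinds of steps:

- any state may stay unchanged;
- a flat ok-state may move to any flat ok-state;
- an ok-state outside $F_h$ may *fail*, which clears $\mathit{ok}$.

This system has a description of polynomial size. The set $I_h=\mathit{ok}\wedge F_h$ is an inductive invariant, and every state outside it reaches $\mathit{Bad}$ within one step. Adding $\mathit{ok}$ to each term of $F_h$ shows that $I_h$ is $r$-almost-monotone with at most $n$ terms.

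**Theorem 4.5.** *There is a constant $c>0$ such that the following holds for all sufficiently large $n$ and all $r$ satisfying (1). For every black-box algorithm there is an instance of DNF inference over $n$ variables, with parameters $k=1$, $r$ and $m=n$, on which the algorithm has probability at most $1/2$ of succeeding at cost below*

$$B=2^{c\sqrt{r\log r\log n}}.$$

*Proof.* We have $\log\Delta=\Omega(j\log n)$ and $\log(1/\xi)=\Omega(r\log r/j)$. Both are $\Omega(\sqrt{r\log r\log n})$, so we can choose $c$ such that $B\le\Delta$ and $(B+1)\xi\le1/2$.

Let $\delta_*$ be defined like $\delta_h$, except that exactly the mixed ok-states may fail. Then $\delta_h\subseteq\delta_*$ for every $h$. Let the oracle always return the lexicographically first satisfying execution.

Fix the algorithm's random choices and run it on $\delta_*$ for at most $B$ queries. Each returned execution has at most one failing step. *Mark* the source of that step. If the run outputs a DNF that contains a mixed ok-state, mark one such state as well. At most $B+1$ states are marked. They are mixed and do not depend on $h$, so with probability at least $1/2$ the formula $F_h$ rejects them all.

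In that event the queries receive the same answers on $\delta_h$. A query with no solution in $\delta_*$ has none in $\delta_h$, and each returned execution is still an execution and still the first. Suppose that the algorithm returns $\varphi$ at cost below $B$. By Lemma 4.3, either $\varphi$ misses a flat ok-state, which is reachable, or it contains a marked state, which reaches $\mathit{Bad}$. So $\varphi$ is not an inductive invariant.

Averaging over the algorithm's random choices gives an $h$ for which it succeeds at cost below $B$ with probability at most $1/2$. ∎

**Remark 4.6.** These systems are hard only because the output must be a DNF. The set of flat ok-states is an inductive invariant of all of them, and it has a short CNF.

### 4.4 Hardness With a Two-Sided Fence

Call an algorithm *term-based* if its only queries are inductiveness checks of DNF candidates and yes/no BMC checks of single terms, in either direction and at any depth. For such an algorithm we add to the cost the largest number of terms in a candidate.

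**Theorem 4.7.** *For term-based algorithms, Theorem 4.5 holds with an instance whose invariant is both backwards and forwards 1-fenced.*

*Proof.* Keep $\mathit{Init}$, $\mathit{Bad}$ and $I_h$, and allow every transition except those from $I_h$ to its complement. Both fences hold. Let $I_*\subseteq I_h$ be the set of ok-states that are not mixed.

We describe answers that do not depend on $h$. Each marks at most one mixed ok-state, and is correct if $F_h$ rejects that state. Checks of depth zero do not depend on $h$, so we consider only positive depths.

- *Inductiveness of $\varphi$, with fewer than $\Delta$ terms.* If $\varphi$ misses $\mathit{Init}$ or meets $\mathit{Bad}$, report this. Otherwise, if it misses a flat ok-state, return the transition from $\mathit{Init}$ to that state. Otherwise it contains a mixed ok-state by Lemma 4.3. Mark this state and return a transition from it to $\mathit{Bad}$.
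- *A backwards check of $d$.* If $d\subseteq I_*$, answer no. If $d$ meets $\mathit{Bad}$, answer yes. Otherwise mark a mixed ok-state of $d$ and answer yes.
- *A forwards check of $d$.* If $d$ meets $I_*$, answer yes. If $d$ has no ok-state, answer no. Otherwise all its ok-states are mixed. They hold the same table, because flipping one table variable destroys a table. Mark one of them and answer no.

The oracle gives these answers whenever they are correct, and any correct answer otherwise. Marking a state of the output as before, the rest of the proof of Theorem 4.5 applies. ∎

## 5 Efficient Inference Up to the Threshold

In this section we solve DNF inference in expected time $r^{O(r)}\mathrm{poly}(n,m)$. We may assume $r\ge2$. Fix an invariant $I$ as promised in Definition 3.1.

To *test* a term that contains a known state of $I$ is to decide, by Lemma 3.2(a), whether it is a subset of $I$. Testing a term with two states decides membership in $I$ for any neighbor of a known state of $I$.

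### 5.1 Exploring the Invariant Below a State

The two procedures of this subsection make their choices in a fixed order, so their results depend only on their arguments and on $I$.

**Lemma 5.1.** *If $z\notin I$, then at most $r$ variables $v\in z$ satisfy $z-v\in I$.*

*Proof.* A term $(Q,N)$ that contains $z-v$ but not $z$ has $N\cap z=\{v\}$. Different variables $v$ therefore need different non-monotone terms. ∎

**Lemma 5.2.** *Given a term $d\not\subseteq I$ and a state $u\in d\cap I$, a procedure $\mathrm{Witness}(d,u)$ uses at most $n$ tests to find $z\in d\setminus I$ with the following property: flipping any one variable on which $z$ and $u$ differ takes $z$ into $I$. If $d=(u,N)$, then $z=u\cup Y$ with $|Y|\le r$ and $Y\cap N=\emptyset$.*

*Proof.* For a set $X$ of variables not mentioned in $d$, let $d_X$ be the term whose states agree with $u$ outside $X$. Greedy deletion finds an inclusion-minimal $X$ with $d_X\not\subseteq I$. Let $z$ be $u$ with all variables of $X$ flipped. Every other state of $d_X$ lies in some $d_{X-v}\subseteq I$, so $z$ has the required property. The last assertion follows from Lemma 5.1. ∎

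An *$(r,m)$-formula* $F$ is a disjunction of at most $m$ monotone terms and $r$ arbitrary terms $(Q_i,N_i)$, called *exceptional*. Exceptional terms may be unsatisfiable, so $I$ has this form. We encode these formulas by strings of $(n+1)m+2nr$ bits, and count and sample them as strings.

**Lemma 5.3.** *Given $x\in I$, a procedure $\mathrm{Floor}(x)$ uses $O(n^3)$ tests to find a set $W\subseteq x$ with $[W,x]\subseteq I$, and a set $D$ of at most $n(n+1)$ states labeled by membership in $I$. Moreover, there is a family $\mathcal M$ of at most $n2^r$ subsets of $x$ such that every $(r,m)$-formula that agrees with $D$ either has a monotone term in $\mathcal M$, or satisfies*

$$W\subseteq\bigcup\{Q_i: Q_i\subseteq x\}.$$

*Proof.* Start with $W=D=\emptyset$. While $[W,x]\not\subseteq I$, do the following.

1. Let $z=\mathrm{Witness}([W,x],x)$ and pick $w\in x\setminus z$. Then $w\notin W$, $z\notin I$ and $z+w\in I$.
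2. While some $v\in z$ has $z+w-v\in I$ and $z-v\notin I$, replace $z$ by $z-v$. Checked in this order, each of the two states is a neighbor of a known state of $I$.
3. Add to $D$ the states $z$ and $z+w$, and those states $z+w-v$, for $v\in z$, that lie outside $I$. Add $w$ to $W$.

There are at most $n$ rounds. At the end of a round let $Y=\{v\in z: z-v\in I\}$, so that $|Y|\le r$ by Lemma 5.1. Put all sets of $[(z+w)\setminus Y,\ z+w]$ in $\mathcal M$.

Suppose that $F$ agrees with $D$, and let $(Q,N)$ be a term of $F$ containing $z+w$. Since $F$ rejects $z$, we have $w\in Q$. For $v\in z\setminus Y$, termination of step 2 gives $z+w-v\notin I$. So $F$ rejects this state, and $v\in Q$. Hence $Q\in\mathcal M$. If $F$ has no monotone term in $\mathcal M$, this term is exceptional, and $w\in Q\subseteq x$. This holds for every $w\in W$. ∎

### 5.2 Terms Proposed by a Committee

We use the following parameters:

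$$\gamma=\frac1{2r},\quad \rho=\frac1{8r^2},\quad \beta=\frac{\rho\gamma}2=\frac1{32r^3},\quad \alpha=\frac1{2048r^6},\quad \Gamma=2(\alpha\beta)^{-r},$$

$$\eta=\frac1{64(n+1)},\qquad \varepsilon=\frac1{48mn^2\Gamma^2},\qquad T=\left\lceil\frac{2(n+2)}{\varepsilon^2}\right\rceil .$$

Note that $\eta\alpha^r>\varepsilon$ and $(n(n+1)+n2^r)\varepsilon<1$. A *committee* $\mu$ is a list of $T$ $(r,m)$-formulas. We also write $\mu$ for the uniform distribution on this list.

**Definition 5.4 (Extensions).** For an $(r,m)$-formula $F$ and a state $P$, let $R_F(P)$ be the least family that contains $P$ and is closed under the following rule. If $U\in R_F(P)$, then $U+w\in R_F(P)$ whenever both of these conditions hold:

- $w\in N_i$ for an exceptional term $(Q_i,N_i)$ that contains the state $U$;
- $w\in Q_{i'}$ for an exceptional term with $|Q_{i'}\setminus U|\le4r$.

Each application of the rule falsifies a term that held before, and that term is false on all larger sets. Thus $|U\setminus P|\le r$ for all $U\in R_F(P)$. Each step has at most $4r^2$ choices, so $|R_F(P)|\le(4r^2+1)^r$.

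A *root* is a set $\bigcup_{i\in S}Q_i$, formed from one member of $\mu$ and a set $S\subseteq[r]$. An *anchor* is a pair $(P,U)$ in which $P$ is a root and $U\in R_F(P)$ for some member $F$. In particular, $(\emptyset,\emptyset)$ is an anchor. Let $\nu_{P,U}$ be $\mu$ conditioned on $U\in R_F(P)$.

For every anchor $(P,U)$, the committee makes two kinds of *proposals*.

1. *Monotone proposals.* For each monotone term $M$ of each member, propose $(U\cup M,\emptyset)$.
2. *Voted proposals.* Draw $4^{r+1}(n+2)$ independent *panels*, each consisting of $2r$ independent samples from $\nu_{P,U}$. For each panel, consider every way of choosing from each sample an exceptional term that contains $U$. For each choice propose $(U,N^*)$, where $N^*$ consists of the variables that occur negatively in at least two of the $2r$ chosen terms.

The number of proposals, and the time to list them, is $r^{O(r)}\mathrm{poly}(n,m)$. We write $\pi_U(V)$ for the fraction of members that have a monotone term $M$ with $U\cup M=V$.

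The next lemma is the heart of the analysis. It says that when no monotone proposal containing $x$ has much support, a voted proposal is likely to contain $x$.

**Lemma 5.5.** *Let $P\subseteq x$ be a root. Assume that*

*(i) every state in $[P,x]$ is rejected by at most an $\varepsilon$ fraction of $\mu$, and*

*(ii) $\pi_U(V)\le\varepsilon$ for every anchor $(P,U)$ and every $V\subseteq x$.*

*Then there is an anchor $(P,U)$ with $U\subseteq x$ and $\mu(U\in R_F(P))\ge\alpha^r$ such that a panel drawn from $\nu_{P,U}$ yields a proposal containing $x$ with probability at least $4^{-r}/2$.*

*Proof.* Choose $U\in[P,x]$ to maximize $\mu(U\in R_F(P))\cdot\alpha^{-|U\setminus P|}$. The value at $P$ is 1, so $(P,U)$ is an anchor and $\mu(U\in R_F(P))\ge\alpha^r$. Write $\nu=\nu_{P,U}$. Maximality gives

$$\nu(U+w\in R_F(P))\le\alpha\qquad\text{for all }w\in x\setminus U.\tag{2}$$

Call an exceptional term $i$ of $F$ *active* if it contains $U$. For an active term put $B_i=N_i\cap x$, which is a subset of $x\setminus U$. A *selection* is a probability distribution on pairs $(F,i)$, with $i$ active in $F$, whose marginal on $F$ is at most $2\nu$ pointwise. Its *profile* is the vector $p$ given by $p(w)=\Pr[w\in B_i]$.

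*Step 1: a selection with $\|p\|_2\le\gamma$ suffices.* Two independent samples from such a selection have intersecting sets $B_i$ with probability at most $\|p\|_2^2\le\gamma^2$. So $2r$ samples have pairwise disjoint sets with probability at least $1-\binom{2r}2\gamma^2\ge1/2$. By the bound on the marginal, a panel from $\nu$ admits a choice of active terms with pairwise disjoint sets with probability at least $2^{-2r}/2$. For this choice $N^*\cap x=\emptyset$, so the proposal contains $x$.

From now on, suppose for a contradiction that no such selection exists.

*Step 2: separating weights.* We claim that there is a nonnegative vector $\omega$, supported on $x\setminus U$ and with $\|\omega\|_2\le1$, such that with $\nu$-probability at least $1/2$,

$$\textstyle\sum_{w\in B_i}\omega(w)\ge\gamma\quad\text{for every active term $i$ of }F.\tag{3}$$

If there is no selection at all, then the members with an active term have $\nu$-mass below $1/2$, and $\omega=0$ works.

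Otherwise the profiles form a nonempty compact convex set. Let $p$ be its point of least norm, and put $\omega=p/\|p\|_2$. Every profile $p'$ satisfies $\langle\omega,p'\rangle\ge\|p\|_2>\gamma$. If (3) failed with probability at least $1/2$, we could condition $\nu$ on its failure and select a violating term. That would be a selection with $\langle\omega,p'\rangle<\gamma$, which proves the claim.

*Step 3: a random state.* Let $y_1,\dots,y_r$ be independent random sets, each containing each variable $w$ independently with probability $\rho\,\omega(w)$. Put $y=U\cup y_1\cup\dots\cup y_r$, so that $y\in[P,x]$.

In the *free* experiment, $F$ is drawn from $\mu$ independently of these sets. In the *conditioned* experiment, $F$ is drawn from $\nu$ conditioned on (3). Then, for each active $i$, the set $y_i$ is drawn conditioned on meeting $B_i$.

Each of these conditions on a set $y_i$ has probability at least $1-e^{-\rho\gamma}\ge\beta$. Hence any event is at most $2\alpha^{-r}\beta^{-r}=\Gamma$ times as likely in the conditioned experiment as in the free one. We now bound three exhaustive events in the conditioned experiment.

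*(a) $F$ rejects $y$.* By (i), this has probability at most $\Gamma\varepsilon\le1/48$.

*(b) $y$ satisfies a monotone term of $F$.* In the free experiment, the variables outside $U$ enter $y$ independently, each with probability at most $r\rho\,\omega(w)\le\omega(w)$. Also $\sum_V\pi_U(V)\le m$. By Cauchy–Schwarz and (ii), the free probability is at most

$$\sum_{V\in[U,x]}\pi_U(V)\prod_{w\in V\setminus U}\omega(w)\ \le\ \sqrt{\varepsilon m}\ \Big(\prod_w(1+\omega(w)^2)\Big)^{1/2}\le\sqrt{e\varepsilon m}.$$

The conditioned probability is therefore at most $\Gamma\sqrt{e\varepsilon m}\le1/4$.

*(c) $y$ satisfies an exceptional term of $F$.* Fix an index $i'$. The conditioning makes $y$ falsify every active term. If $y$ satisfies term $i'$, then $U$ avoids $N_{i'}$ and yet the term is not active, so $Q_{i'}\setminus U$ is nonempty. For a fixed $F$ in which this set is nonempty, let $w$ be its first variable. We bound the probability that $Q_{i'}\subseteq y$ in three cases.

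- If $|Q_{i'}\setminus U|>4r$, the probability is at most $\beta^{-r}(r\rho)^{4r}=(128r)^{-r}\le1/(8r)$.
- If $w$ lies in $N_i$ for no active term $i$, the conditioning does not affect $w$. The probability is at most $r\rho=1/(8r)$.
- Otherwise $U+w\in R_F(P)$ by Definition 5.4. The probability is at most $r\rho\,\omega(w)/\beta=4r^2\omega(w)$.

For $w\in x\setminus U$, let $a_w$ be the probability, over $F$, that the third case occurs with the variable $w$. Then $\sum_w a_w\le1$, and $a_w\le2\alpha$ by (2). Since $\omega$ vanishes outside $x\setminus U$, the third case contributes at most

$$4r^2\sum_w a_w\,\omega(w)\le4r^2\sqrt{2\alpha}=1/(8r).$$

So term $i'$ holds with probability at most $1/(4r)$, and event (c) has probability at most $1/4$.

The probabilities of (a), (b) and (c) sum to less than 1, a contradiction. ∎

### 5.3 The Algorithm

Algorithm 1 maintains a DNF candidate $\varphi$ and a set $E$ of labeled states. We call each iteration of its outer loop a *phase*.

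**Algorithm 1.** Inference by a committee.

```
 1  φ ← false;  E ← ∅
 2  loop
 3      μ ← T independent uniform (r,m)-formulas that agree with E
 4      L ← the proposals of μ
 5      loop
 6          if φ is an inductive invariant: return φ
 7          x ← the state obtained from the failed check (Lemma 3.2(b))
 8          if some d ∈ L contains x and passes the test: φ ← φ ∨ d
 9          else: leave the inner loop
10      (W, D) ← Floor(x);  add D to E
11      add to E, as positive, a state of [W,x] rejected by
            as many members of μ as possible
12      for each d = (V,N) ∈ L that contains x:
13          u ← V if W ⊆ V, and u ← x otherwise
14          add Witness(d,u) to E, as negative
```

By Lemma 3.2, $\varphi\subseteq I$ and $x\in I$ throughout. In line 13 the state $u$ lies in $d$ and in $[W,x]\subseteq I$. Hence all labels in $E$ are correct for $I$.

Call a state *informative* if more than an $\varepsilon$ fraction of $\mu$ disagrees with $I$ on it.

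**Lemma 5.6.** *Fix any committee $\mu$. With probability at least $3/4$ over the panels, the phase returns an invariant or adds an informative state to $E$.*

*Proof.* Call $x\in I$ *quiet* if, with $(W,D)=\mathrm{Floor}(x)$,

- no state of $D$ or $[W,x]$ is informative, and
- $\pi_U(V)\le\varepsilon$ for every anchor $(P,U)$ and every $V\subseteq x$.

Quietness does not depend on the panels.

Suppose that the inner loop ends with a state $x$ that is not quiet. If the first condition fails, line 10 or line 11 adds an informative state. If the second fails, then $(V,\emptyset)$ is a proposal containing $x$. Line 14 adds a state of this proposal outside $I$, and that state is accepted by at least a fraction $\pi_U(V)>\varepsilon$ of the members.

Now let $x$ be quiet, and take $\mathcal M$ from Lemma 5.3. At most a fraction $n(n+1)\varepsilon$ of the members disagree with $D$. By the second condition for the anchor $(\emptyset,\emptyset)$, at most a fraction $n2^r\varepsilon$ have a monotone term in $\mathcal M$. Some member does neither, so Lemma 5.3 gives a root $P$ with $W\subseteq P\subseteq x$. The hypotheses of Lemma 5.5 hold. Fix the anchor $(P,U)$ that it provides.

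Call a panel for this anchor *faithful* if, for every $Y$ with $|Y|\le r$, the following holds: if at least $r$ of its samples accept $U\cup Y$, then a sample from $\nu_{P,U}$ accepts $U\cup Y$ with probability at least $\eta$. A panel is unfaithful with probability at most

$$(n+1)^r\binom{2r}{r}\eta^r\le16^{-r}\le4^{-r}/4 .$$

So, with probability at least $4^{-r-1}$, a panel is faithful and yields a proposal containing $x$. The probability that none of the anchor's panels does so is at most $e^{-(n+2)}$. By a union bound over at most $2^n$ states, with probability at least $3/4$ every quiet state has such a panel.

Assume this event, and suppose that the inner loop ends with a quiet $x$. Let $d=(U,N^*)$ be the proposal containing $x$ from its faithful panel. Since $W\subseteq U$, line 14 calls $\mathrm{Witness}(d,U)$. It obtains a state $z=U\cup Y\notin I$ with $|Y|\le r$ and $Y\cap N^*=\emptyset$.

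All $2r$ chosen terms contain $U$, and each variable of $Y$ falsifies at most one of them. So at least $r$ of the panel's samples accept $z$. By faithfulness, $z$ is accepted by at least a fraction $\eta\alpha^r>\varepsilon$ of $\mu$, and is informative. ∎

**Theorem 5.7.** *Suppose that the system has a backwards $k$-fenced, $r$-almost-monotone invariant with at most $m$ terms. Given $k$, $r$ and $m$, Algorithm 1 returns a DNF inductive invariant in expected time $r^{O(r)}\mathrm{poly}(n,m)$ with a SAT oracle. It accesses $\delta$ only through inductiveness checks of DNF candidates and backwards $k$-BMC checks of terms.*

*Proof.* Let $\mathcal V$ be the set of $(r,m)$-formulas that agree with $E$. It always contains $I$, and initially $\log|\mathcal V|=O(n(m+r))$.

By Hoeffding's inequality, the error of $\mu$ on a fixed state exceeds the error of a uniform member of $\mathcal V$ by more than $\varepsilon/2$ with probability at most $e^{-T\varepsilon^2/2}\le e^{-(n+2)}$. With probability at least $3/4$ this happens for no state. Together with Lemma 5.6, this shows that each phase, whatever happened before it, has probability at least $1/2$ of returning or of removing at least an $\varepsilon/2$ fraction of $\mathcal V$. The expected number of phases is therefore $O(n(m+r)/\varepsilon)$.

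Each term added in line 8 contains a state outside $\varphi$, so the inner loop runs at most $|L|+1$ times per phase. Line 11 takes time polynomial in the size of $\mu$, by binary search with a SAT oracle.

For line 3 we use the theorem of Bellare et al. [2000]: for every NP relation, a uniformly random witness of a satisfiable instance can be generated in expected polynomial time with an NP oracle. It applies because agreement with $E$ can be checked in polynomial time. These auxiliary SAT calls do not involve $\delta$.

Finally, $|L|$, $T$, $1/\varepsilon$ and the growth of $E$ and $\varphi$ per phase are all $r^{O(r)}\mathrm{poly}(n,m)$. The number of phases is dominated by a sum of $O(n(m+r)/\varepsilon)$ independent geometric variables of mean 2, so the bound on expected time follows. ∎

## 6 The Threshold

In this section we combine the two bounds.

**Corollary 6.1.** *Let $r=r(n)$. DNF inference has a black-box algorithm of expected cost $\mathrm{poly}(n,m)$ if and only if $r=O(\log n/\log\log n)$. Moreover, if a black-box algorithm solves DNF inference at expected cost $g(r)\,\mathrm{poly}(n,m)$ for all values of the parameters, then $g(r)=r^{\Omega(r)}$.*

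*Proof.* If $r=O(\log n/\log\log n)$, then $r^r=n^{O(1)}$ and Theorem 5.7 applies.

Otherwise put $r'=\min(r,\lfloor n^{1/40}\rfloor)$. The ratio $r'\log r'/\log n$ tends to infinity along some sequence of values of $n$. Every $r'$-almost-monotone formula is $r$-almost-monotone, so along this sequence Theorem 4.5 gives expected cost $n^{\omega(1)}$ with $m=n$.

For the last claim, suppose that the expected cost is at most $g(r)n^a$ when $m=n$. Take $A=\max(c_0,(a+1)^2/c^2)$ and $n=\lfloor r^{r/A}\rfloor$. For large $r$, condition (1) holds and $B\ge n^{c\sqrt A}\ge n^{a+1}$. Hence $g(r)\ge n/2=r^{\Omega(r)}$. ∎

Algorithm 1 is term-based. By Theorem 4.7, term-based algorithms therefore have the same threshold when both fences are promised.

***Inference in CNF.*** Exchanging $\mathit{Init}$ with $\mathit{Bad}$ and reversing $\delta$ complements the invariants and exchanges the two fences. It also maps black-box queries to black-box queries. This gives the dual result.

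**Corollary 6.2.** *Consider systems with a forwards $k$-fenced CNF invariant of at most $m$ clauses, at most $r(n)$ of which contain positive literals. Given these parameters, a black-box algorithm can return a CNF invariant using an expected $\mathrm{poly}(n,m)$ queries and clauses if and only if $r=O(\log n/\log\log n)$.*

The lower bound in Corollary 6.2 covers every black-box variant of IC3/PDR [Bradley 2011] that returns a CNF over the original variables, whatever its generalization strategy.

## 7 Related Work

***Inference with the fence condition.*** The closest work is that of Feldman et al. [2021], who introduced the condition and treated $r=O(1)$. Their algorithm is deterministic and returns a conjunction of DNFs. Ours allows growing $r$ and returns a DNF, but it is randomized and makes SAT calls for sampling. Feldman and Shoham [2022] handle fenced invariants that have both a short DNF and a short CNF. This does not cover our class, since even a short monotone DNF can require an exponentially long CNF.

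***Lower bounds for inference.*** Feldman et al. [2020] proved an exponential lower bound for Hoare queries without a fence assumption. They also proved one for a class of fenced systems, against algorithms that use only inductiveness checks. Our indistinguishability argument follows their idea that existential queries cannot find a rare missing transition. The new ingredient is a construction in which this difficulty survives a complete fence and needs very few non-monotone terms.

***Learning with DNF hypotheses.*** Blum and Rudich [1995] learn DNFs with $O(\log n)$ terms in polynomial time. Lemma 5.3 adapts their idea of recovering a term, up to a few literals, from the neighbors of a suitable state. Alman et al. [2025] develop this idea to learn $r$-term DNF in time $\mathrm{poly}(n)\,2^{\tilde O(\sqrt r)}$, using polynomial threshold hypotheses. In both works the parameter counts all terms, whereas ours counts only the non-monotone ones. Angluin [1990], Hellerstein and Raghavan [2005] and Hellerstein et al. [2012] study the query complexity of learning with DNF hypotheses. Lemmas 4.3 and 4.4 are in the spirit of Angluin's approximate fingerprints.

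***Techniques.*** Sampling consistent hypotheses with an NP oracle is due to Bshouty et al. [1996]. Their majority-vote hypotheses are not DNFs, and our voted proposals take their place. The choice of $U$ in Lemma 5.5 is the maximization used to obtain spread families in work on sunflowers [Alweiss et al. 2021]. The tables of §4 rest on the classical gap between the randomized and nondeterministic communication complexity of equality [see Kushilevitz and Nisan 1997].

## 8 Conclusion

For black-box algorithms that return a DNF, the fence condition gives polynomial inference with $O(\log n/\log\log n)$ non-monotone terms and no more. Above the threshold our two bounds do not match, and the exact growth of the cost remains open. We also leave open whether the threshold can be reached in deterministic polynomial time with a SAT oracle.
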